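# Robust Adaptive Control of Time-Varying State Constrained Nonlinear Systems under a Necessary and Sufficient Feasibility Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies tracking for a chain of integrators with unmatched disturbances, an unknown nonlinear last equation and an unknown control direction. The state is measured, and bounds on the unmatched disturbances are known. The time-varying state constraints are known, bounded and Lipschitz, with widths bounded away from zero. We prove that the constraints can be enforced with a uniform margin if and only if a number $\Lambda(x_0)$, which does not involve the unknown dynamics, is less than one. Under this condition we design a controller that uses neither the unknown dynamics nor derivatives of the reference, keeps the signals bounded, and loses arbitrarily little of the best possible margin. For each admissible disturbance and each bounded continuous reference, its steady-state error is at most a constant times that of any causal controller that respects a prescribed margin and a prescribed rate bound on the last state. This holds even if the other controller knows the plant and the whole reference. In particular, tracking is asymptotic whenever such a controller achieves it. The design uses convex sets that must be computed offline.

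## I. Introduction

Limits on position, velocity and current are part of most control tasks, and they often change during operation. The barrier Lyapunov function (BLF) [2] is a standard way to include them in a backstepping design. Mishra and Verma [1] combined it with a neural network, a disturbance observer and Nussbaum gains. Their Theorem 1 asserts bounded signals, constraint satisfaction and convergence of the error to a neighbourhood of zero. It assumes bounds on signals that contain the control input, and its proof needs the virtual controls to fit inside the constraints. That feasibility condition is left open in [1].

The designs in [3], [4] remove the conditions on the virtual controls for more general triangular plants. They do not characterize when the constraints can be met, and some condition is unavoidable: if $\dot x_1=x_2+2$, no input keeps both $|x_1|$ and $|x_2|$ below one. Funnel and prescribed performance controllers handle unknown control directions [5], give asymptotic tracking [5]–[7], and yield model-free barrier functions [8]. Their guarantees concern error variables and do not decide whether given bounds on all states are achievable. For known models, maximal safe sets come from differential games [9]. For known linear models there are results on tracking constant references from a whole domain of attraction [10], on guaranteed error bounds [11], and on exact feasibility of a particular governor [12]. We know of no earlier result that gives both exact feasibility and a tracking comparison with other controllers for the plants of [1].

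Under Assumptions 1–4 below, the contributions are as follows.

1. We give a necessary and sufficient condition for enforcing the constraints with a uniform margin. Ignorance of the nonlinearity and of the control direction does not reduce the supremum of the achievable margins.
2. We design one controller whose steady-state error is within a constant factor of that of every causal controller with a prescribed margin and rate bound. The comparison holds separately for each disturbance and reference, and it yields a necessary and sufficient condition for asymptotic tracking with a uniform margin and bounded input.
3. For symmetric constraints, we evaluate the feasibility condition exactly for second-order systems without a disturbance rate bound. For constant symmetric constraints and zero initial state, we evaluate it in every order up to a factor that depends only on the order.

The design borrows extremal aiming from [9], the funnel feedback from [5], and Levant's output-feedback controller [13], [14]. Shrinking an invariant set about a constant target is the idea of Blanchini and Miani [10]. Here the target moves and may be infeasible, and one adaptive variable sets both the size of the set and the width of the funnel.

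Section II states the problem. Section III constructs and approximates the safe sets. Section IV gives the controller and its analysis, and Section V proves the main theorems. Section VI contains explicit criteria and an example, and Section VII concludes.

## II. System Description and Problem Statement

For $n\ge2$, consider

$$
\begin{aligned}
\dot x_i&=x_{i+1}+d_i(t),\qquad i=1,\dots,n-1,\\
\dot x_n&=F(t,x,u),\qquad y=x_1,\qquad x(0)=x_0,
\end{aligned}\tag{1}
$$

with measured state $x$. The constraints are $|x_i-c_i(t)|<\Psi_i(t)$, that is, $J(t,x)<1$, where

$$
J(t,x)=\max_{1\le i\le n}\frac{|x_i-c_i(t)|}{\Psi_i(t)} .
$$

We write $x'=(x_1,\dots,x_{n-1})$; a prime never denotes differentiation. The first $n-1$ equations then read

$$
\dot x'=Ax'+Bx_n+d,\tag{2}
$$

and $(A,B)$ is controllable.

*Problem Statement:* Without knowing $F$, design a controller that (i) keeps the closed-loop signals bounded, (ii) enforces the constraints with a uniform margin whenever this is possible, and (iii) tracks $y_d$ as accurately as other safe controllers, up to a constant factor.

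*Assumption 1:* $F$ is measurable in $t$, continuous in $(x,u)$, and bounded when $(x,u)$ ranges over a compact set. For every compact $\Omega\subset\mathbb R^n$ and every $M>0$, there are nonempty open intervals $U_\pm$ such that $\pm F\ge M$ on $[0,\infty)\times\Omega\times U_\pm$.

*Assumption 2:* $d$ belongs to the class $\mathcal D$ of measurable functions with values in $D=\prod_i[-\delta_i,\delta_i]$ whose components are $d_0$-Lipschitz. The numbers $\delta_i\ge0$ and $d_0\in[0,\infty]$ are known. The value $d_0=\infty$ means that no regularity is required.

*Assumption 3:* $y_d$ is bounded and continuous. Only its present value is available.

*Assumption 4:* The functions $c_i,\Psi_i$ are known, bounded and Lipschitz, and $\inf_t\Psi_i(t)>0$.

*Remark 1:* The plant of [1] has $F=f(x)+\beta u+d_n(t)$, with $\beta\ne0$ and $d_n$ bounded, and $c=0$. It satisfies Assumption 1. Unlike [1], we use the numbers $\delta_i$ in the design. The example in the introduction shows that they must be restricted.

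*Definition 1:* A *motion* under $d$ is a solution $x=(x',x_n)$ of (2), with $x_n$ treated as a free, measurable, locally bounded input. Let $\mathcal D(t,w)$ be the set of admissible disturbances on $[t,\infty)$ with $d(t)=w$.

A *strategy* at $(t,\xi,w)$ assigns to each $d\in\mathcal D(t,w)$ a motion with $x'(t)=\xi$. It must be causal: disturbances that agree a.e. on $[t,s]$ give motions that agree a.e. on $[t,s]$. Its *cost* is $\sup_d\operatorname{ess\,sup}_{s\ge t}J(s,x(s))$. Let $W(t,\xi,w)$ be the infimum of the costs, and set

$$
\Lambda(x_0)=\max\Big\{J(0,x_0),\ \sup_{w\in D}W(0,x_0',w)\Big\}.\tag{3}
$$

Neither $W$ nor $\Lambda$ involves $F$. If $d_0=\infty$, then $W$ does not depend on $w$.

*Definition 2:* A *causal controller* is any causal assignment of a global solution of (1) to each $d\in\mathcal D$. It may depend on $F$ and on the whole of $y_d$, and it may measure $d$. Its *level* is $\sup_d\sup_tJ(t,x(t))$. A *uniform margin* means a level below one.

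A feedback whose maximal solutions exist and are global defines such an assignment even without uniqueness. To obtain it, well-order $\mathcal D$ and, for each $d$ in turn, continue the solution already fixed on the union of the initial intervals that $d$ shares with its predecessors.

*Definition 3:* A motion $\bar x$ under $d$, defined on some half-line $[T,\infty)$, is *$(\lambda,L)$-safe* if $\bar x_n$ is $L$-Lipschitz and

$$
J(t,\bar x(t))\le\lambda,\qquad W(t,\bar x'(t),d(t))\le\lambda\qquad(t\ge T).
$$

Let $E_{\lambda,L}(d,y_d)$ be the infimum of $\limsup_{t\to\infty}|\bar x_1-y_d|$ over these motions, with $\inf\emptyset=\infty$.

The first lemma is Levant's theorem on a homogeneous sliding-mode controller combined with a robust exact differentiator, rescaled by $L$.

*Lemma 1 [13], [14]:* For each $n$ there are a bounded function $\varphi$, a differentiator $\Phi$ with state $q\in\mathbb R^n$, and a constant $\gamma_n$ with the following property. Let $L>0$ and $\eta\ge0$, and let $a,\nu$ be measurable with $|a|\le L$ and $|\nu|\le\eta$. From every initial state, the system

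$$
\chi^{(n)}=L\varphi(q)+a(t),\qquad \dot q=\Phi\big(q,(\chi+\nu(t))/L\big)
$$

has Filippov solutions. Every maximal one is global and bounded, and after a finite time it satisfies $|\chi^{(i)}|\le\gamma_nL^{i/n}\eta^{1-i/n}$ for $0\le i<n$.

*Lemma 2:* For $\omega>0$, consider the motion from the origin with $\dot x_n=-\sum_{i=1}^n\binom n{i-1}\omega^{n+1-i}x_i$. With $x_{n+1}:=\dot x_n$, it satisfies

$$
|x_i|\le C_n\sum_{j<n}\omega^{i-j-1}\sup|d_j|,\qquad 1\le i\le n+1,
$$

where $C_n$ depends only on $n$.

*Proof.* In the variables $\omega^{n-i}x_i$ and the time $\omega t$, this is a fixed linear system with characteristic polynomial $(s+1)^n$ and inputs $\omega^{n-j-1}d_j$. ∎

## III. Safe Set Approximation

Choose a row vector $k$ such that $A+Bk+I$ is Hurwitz. The Lyapunov equation gives an inner product on $\mathbb R^{n-1}$ with

$$
\langle p,(A+Bk)p\rangle\le-|p|^2,\qquad |B|=1.\tag{4}
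$$

Distances and projections refer to this inner product. In Sections III–V, $C,C_1,C_2$ denote constants that depend only on $n,\delta,d_0,c,\Psi$ and the levels $\lambda,\bar\lambda$ fixed in (5).

*Lemma 3:*

a) $W$ is finite and convex in $\xi$, and $W(t,\xi,w)\ge\max_{i<n}|\xi_i-c_i(t)|/\Psi_i(t)$.

b) $W(\tilde t,\tilde\xi,\tilde w)\le W(t,\xi,w)+C|\tilde\xi-\xi|+C|\tilde w-w|+C|\tilde t-t|\,(1+W(t,\xi,w))$.

c) If a strategy at $(t,\xi,w)$ has cost at most $a$, then its motions satisfy $W(s,x'(s),d(s))\le a$ for all $s\ge t$.

*Proof.* a) The motion with $x_n=kx'$ is causal, and

$$
|x|\le C(|x'(t)|+\sup|d|).
$$

Hence $W$ is finite. Convex combinations of strategies are strategies, and $J$ is convex in $x$. The lower bound follows from continuity of $x'$.

b) Assumption 4 gives $J(\tilde s,x)\le J(s,x)+C|\tilde s-s|(1+J(s,x))$. Translating a strategy in time therefore gives the last term.

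Now keep the time fixed. Given $\tilde d\in\mathcal D(t,\tilde w)$, let $d$ be $\tilde d+w-\tilde w$ clipped componentwise to $D$. Then $d\in\mathcal D(t,w)$ and $|\tilde d_i-d_i|\le|\tilde w_i-w_i|$. Take the response of a strategy at $(t,\xi,w)$ to $d$, and add the motion with $x_n=kx'$, initial state $\tilde\xi-\xi$ and disturbance $\tilde d-d$. This is a strategy at $(t,\tilde\xi,\tilde w)$. Its cost is larger by at most $C(|\tilde\xi-\xi|+|\tilde w-w|)$.

c) Follow $d$ on $[t,s)$ by any element of $\mathcal D(s,d(s))$. The result is admissible, and $x'(s)$ is unchanged by causality. The tails of the responses form a strategy of cost at most $a$. ∎

For the design, suppose that $\Lambda(x_0)<1$ and fix

$$
\Lambda(x_0)\le\lambda<\bar\lambda<1,\qquad L>0,\qquad \theta=\tfrac12(\lambda+\bar\lambda),\qquad\lambda_1=\tfrac12(\lambda+\theta).\tag{5}
$$

The safe sets are $K(t,w)=\{\xi:W(t,\xi,w)\le\theta\}$.

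*Lemma 4:* The sets $K(t,w)$ are nonempty, compact, convex and uniformly bounded. They are Lipschitz in $(t,w)$ in the Hausdorff distance, and

$$
\operatorname{dist}(\xi,K(t,w))\le C\,(W(t,\xi,w)-\theta)_+ .\tag{6}
$$

*Proof.* Take a strategy at $(0,x_0',w)$ of cost at most $\lambda_1$ and apply the constant disturbance $w$. Lemma 3c) gives a point $\xi_0$ with $W(t,\xi_0,w)\le\lambda_1$. The first assertion now follows from Lemma 3a), b).

If $a=W(t,\xi,w)>\theta$, convexity gives

$$
\xi+\frac{a-\theta}{a-\lambda_1}(\xi_0-\xi)\in K(t,w).
$$

Since $|\xi-\xi_0|\le C(1+a)\le C(a-\lambda_1)$, we obtain (6). The Lipschitz property follows from (6) and Lemma 3b). ∎

For $d\in\mathcal D$, write $K_t=K(t,d(t))$ and let $\Pi_t$ be the projection onto $K_t$. The set $K_t$ is Lipschitz in $t$, because either $d$ is Lipschitz or $K$ does not depend on $w$. The next lemma is a form of the extremal aiming inequality [9].

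*Lemma 5:* Let $\xi(t)$ be locally Lipschitz, $p=\xi-\Pi_t\xi$ and $V=|p|$. Then $V$ is locally Lipschitz and, a.e.,

$$
V\dot V\le\langle p,\dot\xi-A\Pi_t\xi-Bc_n-d\rangle+\theta\Psi_n|\langle p,B\rangle|.\tag{7}
$$

*Proof.* $V=\operatorname{dist}(\xi,K_t)$ is locally Lipschitz. Fix a Lebesgue point $t$ of $d$ at which $\xi$ and $V$ are differentiable. For small $\tau>0$, take a strategy at $(t,\Pi_t\xi(t),d(t))$ of cost at most $\theta+\tau^2$, and let $\bar x$ be its response to $d$. By Lemma 3c) and (6), $\bar x'(t+\tau)$ lies within $C\tau^2$ of $K_{t+\tau}$. Integrating (2) gives

$$
\bar x'(t+\tau)=\Pi_t\xi+\tau(A\Pi_t\xi+Bv_\tau+d(t))+o(\tau)
$$

for some $v_\tau$ with $|v_\tau-c_n(t)|\le\theta\Psi_n(t)$. Hence

$$
V(t+\tau)\le|p+\tau(\dot\xi-A\Pi_t\xi-Bv_\tau-d)|+o(\tau).
$$

Square this, subtract $V(t)^2$, divide by $2\tau$ and let $\tau\downarrow0$. ∎

Projections onto Lipschitz sets need not be Lipschitz in time, so we interpolate them. For $0<h\le1$, take the time grid $\{0,h,2h,\dots\}$ and a finite rectangular grid on $D$ of mesh at most $h$. Let $\hat\Pi(t,w,\xi)$ be the multilinear interpolation in $(t,w)$ of the projections of $\xi$ onto the sets $K$ at the nodes. These projections are uniformly bounded and 1-Lipschitz in $\xi$. Thus $\hat\Pi$ is bounded by $C$ and globally Lipschitz.

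## IV. Robust Adaptive Controller Design

The design parameters are $0<\sigma\le\epsilon\le1/5$, the mesh $h$, and a gain $G$.

### A. Disturbance Observer and Reference Model

We use a first-order observer, as in [1]:

$$
\dot{\hat x}=Ax'+Bx_n+\hat d,\qquad \hat d=(x'-\hat x)/h^2,\qquad\hat x(0)=x_0'.\tag{8}
$$

Then $h^2\dot{\hat d}=d-\hat d$ and $\hat d(0)=0$. So $\hat d$ is independent of $u$, stays in $D$, and is Lipschitz uniformly in $d$. Put $\hat\Pi_t\xi=\hat\Pi(t,\hat d(t),\xi)$.

*Lemma 6:* Given $\sigma$, if $h$ is small enough, then for all $d\in\mathcal D$ and $t\ge h$:

a) $\operatorname{dist}(\hat\Pi_t\xi,K_t)\le\sigma$ for all $\xi$;

b) $|\hat\Pi_t\xi-\Pi_t\xi|\le\sigma$ if $\operatorname{dist}(\xi,K_t)\le1$;

c) $\hat\Pi_t\xi=\xi$ if $W(t,\xi,d(t))\le\lambda_1$.

*Proof.* If $d_0<\infty$, then $|\hat d_i-d_i|\le\delta_ie^{-t/h^2}+d_0h^2\le Ch$ for $t\ge h$. If $d_0=\infty$, the argument $w$ is irrelevant. In both cases, every set used in the interpolation lies within Hausdorff distance $Ch$ of $K_t$. Convexity of $K_t$ gives a).

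Let $\pi_1,\pi_2$ be the projections of $\xi$ onto two compact convex sets at Hausdorff distance $H$. Then $\langle\xi-\pi_1,\pi_2-\pi_1\rangle\le H|\xi-\pi_1|$, and likewise with the indices exchanged. Adding gives

$$
|\pi_1-\pi_2|^2\le H(|\xi-\pi_1|+|\xi-\pi_2|),
$$

which proves b). In c), Lemma 3b) gives $W\le\lambda_1+Ch\le\theta$ at every node used. ∎

The reference model has states $e\in\mathbb R^{n-1}$, $r_n$ and $q$:

$$
\begin{aligned}
\dot e&=Ae+B(x_n-r_n),& r'&=x'-e,\\
\dot r_n&=L\varphi(q),&\dot q&=\Phi\big(q,(r_1-y_d)/L\big),
\end{aligned}\tag{9}
$$

with $e(0)=0$, $r_n(0)=x_n(0)$ and $q(0)=0$. Subtracting from (2) gives $\dot r'=Ar'+Br_n+d$. Thus $r$ is a motion under the true disturbance, and the equations for $(r,q)$ do not involve $u$. They are understood in the Filippov sense.

Let $\bar x$ be any motion under $d$ with $L$-Lipschitz $\bar x_n$. Lemma 1 applies with

$$
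\chi=r_1-\bar x_1,\qquad \chi^{(i-1)}=r_i-\bar x_i,\qquad a=-\dot{\bar x}_n,\qquad\nu=\bar x_1-y_d.\tag{10}
$$

Lemma 2 with small $\omega$ supplies a bounded such $\bar x$. Hence $r$ and $q$ are global and bounded.

The motion $r$ may violate the constraints, so we clip it:

$$
m=\max\{1,J(t,r)/\theta\},\qquad\tilde r=c+\frac{r-c}{m},\qquad\rho=(\hat\Pi_t\tilde r',\ \tilde r_n).\tag{11}
$$

Here $J(t,\tilde r)\le\theta$ and $|r|\le Cm$. Also $|\dot r|+|\dot m|\le C(1+L)m$, so $|\dot{\tilde r}|\le C(1+L)$. Therefore $\rho$ is bounded and Lipschitz, uniformly in $d$ and $y_d$. Its defect

$$
g=A\rho'+B\rho_n+d-\dot\rho'
$$

satisfies $|g|\le\bar g$, where $\bar g>0$ depends on $h$ and $L$ but not on $F$, $d$ or $y_d$.

### B. Controller Design and Stability Analysis

The controller acts on the state magnified about $\rho$ by a factor $1/\mu$:

$$
z=\rho+\frac{x-\rho}{\mu},\qquad\hat p=z'-\hat\Pi_tz'.\tag{12}
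$$

Let $\operatorname{sat}$ denote saturation to $[-1,1]$, and put $a_0=(x_n(0)-c_n(0))/(\theta\Psi_n(0))$, so that $|a_0|\le1$. The virtual control and the input are

$$
\alpha=c_n+\theta\Psi_n\operatorname{sat}\!\Big(a_0-\frac{\langle\hat p,B\rangle}{\sigma}\Big)+k\hat p,\tag{13}
$$

$$
\zeta=\frac{z_n-\alpha}{\sigma},\qquad u=\mathcal N\Big(\frac{\zeta}{1-\zeta^2}\Big),\qquad\mathcal N(s)=s^2\cos s.\tag{14}
$$

We set $\mu=1$ on $[0,h]$. For $t\ge h$, the adaptive law is

$$
\dot\mu=-\sigma\mu+(1-\mu)\kappa,\qquad\kappa=G\,(|\hat p|-2\epsilon)_+ .\tag{15}
$$

The constants $C_1,C_2$ found below do not depend on $\epsilon,\sigma,h,G$. The parameters are chosen in this order:

- $\epsilon$ with $C_2\epsilon\le\bar\lambda-\theta$;
- $\sigma$ with $2C_1\sigma\le\epsilon^2$;
- $h$ small enough for Lemma 6 and Step 1;
- $G=\bar g/(3\epsilon^2)$.

None of them depends on $F$, $d$ or $y_d$.

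Fix $\hat d$ and any solution $(r,q)$. Then $(x,\mu)$ obeys a Carathéodory equation on the open set where $\mu>0$ and $|\zeta|<1$. Since $x_0'\in K(0,w)$ for all $w$, we have $\hat p(0)=0$ and $\zeta(0)=0$. So a solution exists. Let $[0,T)$ be the interval of a maximal one. By (15), $e^{-\sigma t}\le\mu\le1$ there.

Differentiating $x=(1-\mu)\rho+\mu z$ and using (2) gives

$$
\dot z'=Az'+Bz_n+d+\frac{1-\mu}{\mu}\,g-\frac{\dot\mu}{\mu}(z'-\rho').\tag{16}
$$

Put $p=z'-\Pi_tz'$ and $V=|p|$.

*Step 1 (initial interval).* On $[0,h]$ we have $z=x$. As long as $|x'-x_0'|\le1$, the quantities $\hat p$, $x_n=\alpha+\sigma\zeta$ and $\dot x'$ are bounded by $C$. For small $h$, it follows that $|x'-x_0'|\le Ch$ throughout this interval. Lemma 3b) then gives

$$
W(s,x'(t),w)\le\lambda+Ch\le\theta\qquad(s,t\in[0,h],\ w\in D).
$$

Thus $p=\hat p=0$ on $[0,h]\cap[0,T)$.

*Step 2 (distance to the safe set).* Let $t\ge h$ and $V\le1$. Lemma 6b) gives $|\hat p-p|\le\sigma$. Substituting (13)–(16) in (7), with $b=\langle p,B\rangle$ and $\hat b=\langle\hat p,B\rangle$, we get

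$$
\begin{aligned}
V\dot V\le{}&\langle p,Ap+Bk\hat p+\sigma\zeta B\rangle+\theta\Psi_n\big(|b|+b\operatorname{sat}(a_0-\hat b/\sigma)\big)\\
&+\sigma\langle p,z'-\rho'\rangle+\frac{1-\mu}{\mu}\langle p,\,g-\kappa(z'-\rho')\rangle .
\end{aligned}
$$

We estimate the four terms.

i) By (4), the first is at most $-V^2+C\sigma$.

ii) If $|b|\ge3\sigma$, then $\hat b$ has the sign of $b$ and $|\hat b|\ge2\sigma$. The saturation equals $-\operatorname{sgn}b$, and the second term vanishes. Otherwise it is at most $6\sigma\Psi_n$.

iii) The third is at most $C\sigma$, since $z'$ and $\rho'$ are bounded by $C$.

iv) By Lemma 6a), $\rho'$ lies within $\sigma$ of $K_t$. Since $p$ is an outer normal to $K_t$ at $\Pi_tz'$,

$$
\langle p,z'-\rho'\rangle=V^2+\langle p,\Pi_tz'-\rho'\rangle\ge V(V-\sigma).
$$

Together these give

$$
V\dot V\le-V^2+C_1\sigma+\frac{1-\mu}{\mu}V\big(|g|-\kappa(V-\sigma)\big).
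$$

By the choice of $\sigma$, a.e. on the set where $\epsilon\le V\le1$,

$$
\dot V\le-\frac V2+\frac{1-\mu}{\mu}\big(|g|-\kappa(V-\sigma)\big).\tag{17}
$$

If $4\epsilon\le V\le1$, then $|\hat p|\ge3\epsilon$, so $\kappa(V-\sigma)\ge3G\epsilon^2=\bar g$ and $\dot V<0$. With Step 1, this proves

$$
V\le4\epsilon,\qquad|\hat p|\le5\epsilon\qquad\text{on }[0,T).\tag{18}
$$

By (13), (14), (18) and Lemma 3a), $J(t,z)\le\theta+C_2\epsilon$ for a suitable $C_2$. After enlarging $C_2$, the same bound holds for $J(t,\rho)$ when $t\ge h$, by (11) and Lemma 6a). Now $x$ is a convex combination of $z$ and $\rho$, and $x=z$ for $t\le h$. Therefore

$$
J(t,x(t))\le\theta+C_2\epsilon\le\bar\lambda\qquad\text{on }[0,T).\tag{19}
$$

*Step 3 (the input).* By (12) and (14), $\sigma\mu\zeta=x_n-(1-\mu)\rho_n-\mu\alpha$. Differentiating gives

$$
\sigma\mu\dot\zeta=F(t,x,u)-\Delta,\qquad
\Delta=(1-\mu)\dot\rho_n+\dot\mu(\alpha-\rho_n+\sigma\zeta)+\mu\dot\alpha .
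$$

The signals $z,\alpha,\rho,\dot\rho,\dot\mu$ are bounded, and (16) shows that $\mu\dot z'$ is bounded. Since $\alpha$ is a Lipschitz function of $(t,z')$, the product $\mu\dot\alpha$ is bounded too. Thus $|\Delta|\le M$, with $M$ independent of $T$, $d$ and $y_d$. This bound does not deteriorate as $\mu\to0$.

Apply Assumption 1 with this $M$ and a compact set containing all $x$ that satisfy (19). The map $\zeta\mapsto u$ in (14) is continuous and takes every real value on each of $(0,1)$ and $(-1,0)$. Hence there are nondegenerate compact intervals $I_+\subset(0,1)$ and $I_-\subset(-1,0)$ that it maps into $U_-$ and $U_+$, respectively.

Almost everywhere, $\dot\zeta\le0$ while $\zeta\in I_+$, and $\dot\zeta\ge0$ while $\zeta\in I_-$. As $\zeta$ is locally absolutely continuous and starts at zero, it crosses neither interval. Therefore

$$
-1<\min I_-\le\zeta(t)\le\max I_+<1\qquad\text{on }[0,T).\tag{20}
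$$

## V. Boundedness and Convergence

**Theorem 1:** Let Assumptions 1–4 hold, let $\Lambda(x_0)\le\lambda<\bar\lambda<1$, and let $L>0$. Apply the controller (8), (9), (11)–(15), with the parameters chosen in Section IV-B. For every $F$, $d$ and $y_d$, the closed loop has a solution, and every maximal solution has the following properties.

i) It is global, and the states of the plant and the controller are bounded. The input $u$ is continuous and has a bound independent of $d$ and $y_d$.

ii) $|x_i(t)-c_i(t)|\le\bar\lambda\Psi_i(t)$ for all $i$ and all $t\ge0$.

iii) There are $\Gamma,\eta_0>0$, independent of $F$, $d$ and $y_d$, such that

$$
\limsup_{t\to\infty}|y-y_d|\le\Gamma\,E_{\lambda,L}(d,y_d).\tag{21}
$$

If $E_{\lambda,L}(d,y_d)<\eta_0$, then $\Gamma$ may be replaced by $1+\gamma_n$, which depends only on $n$. If a $(\lambda,L)$-safe motion $\bar x$ has $\bar x_1=y_d$, then $|x(t)-\bar x(t)|=O(e^{-\sigma t})$.

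**Proof i).** If $T<\infty$, then (19), (20) and $e^{-\sigma T}\le\mu\le1$ keep the solution in a compact subset of its domain. This contradicts maximality, so $T=\infty$. The claims about $u$ follow from (14) and (20). The signals $r,q,\hat d$ were bounded in Section IV-A. Hence $e=x'-r'$ and $\hat x=x'-h^2\hat d$ are bounded.

**Proof ii).** This is (19).

**Proof iii).** Write $E=E_{\lambda,L}(d,y_d)$. Since $J$ and $W$ are uniformly Lipschitz in the state, we can choose $\eta_0>0$ with the following property. Changing each $x_i$ by at most $\gamma_nL^{(i-1)/n}\eta_0^{1-(i-1)/n}$ changes $J$ and $W$ by at most $\lambda_1-\lambda$.

Suppose that $E<\eta<\eta_0$. Take a $(\lambda,L)$-safe motion $\bar x$ with $|\bar x_1-y_d|\le\eta$ for large $t$. By Lemma 1 and (10), there is $T_1\ge h$ such that, for $t\ge T_1$,

$$
|r_1-\bar x_1|\le\gamma_n\eta,\qquad J(t,r)\le\lambda_1,\qquad W(t,r',d(t))\le\lambda_1 .
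$$

By (11) and Lemma 6c), $\rho=r$ for $t\ge T_1$. Since $r$ is a motion, $g=0$ a.e. there.

Now (17) gives $\dot V\le-V/2$ whenever $V\ge\epsilon$. By (18), $V\le\epsilon$ for all $t\ge T_1+2\ln4$. From then on $|\hat p|\le2\epsilon$, so $\kappa=0$ and $\dot\mu=-\sigma\mu$. Consequently

$$
x-r=\mu(z-\rho)=O(e^{-\sigma t}).
$$

Thus $\limsup|y-y_d|\le(1+\gamma_n)\eta$, and we let $\eta\downarrow E$. If $\bar x_1=y_d$, the same argument applies with $\eta=0$. Then $r=\bar x$ after a finite time, which gives the last claim.

Finally, suppose that $\eta_0\le E<\infty$. Every $(\lambda,L)$-safe motion satisfies $|y-\bar x_1|\le2\sup\Psi_1$, by ii). Hence $\limsup|y-y_d|\le E+2\sup\Psi_1$. So (21) holds with

$$
\Gamma=\max\{1+\gamma_n,\ 1+2\sup\Psi_1/\eta_0\}.\qquad∎
$$

The next theorem shows that $\Lambda$ and $E_{\lambda,L}$ are also lower bounds for other controllers.

**Theorem 2:** Under Assumptions 1–4, every causal controller has level at least $\Lambda(x_0)$. Suppose that a causal controller has level at most $\lambda$, and that its response $\bar x$ to some $d$ satisfies $|\dot{\bar x}_n|\le L$ for large $t$. Then

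$$
\limsup_{t\to\infty}|\bar x_1-y_d|\ge E_{\lambda,L}(d,y_d).
$$

Hence, if $\lambda<1$, the controller of Theorem 1 satisfies, under the same $d$,

$$
\limsup_{t\to\infty}|y-y_d|\le\Gamma\limsup_{t\to\infty}|\bar x_1-y_d|.
$$

**Proof.** The level is at least $J(0,x_0)$. Restricted to $\mathcal D(0,w)$, the controller is a strategy at $(0,x_0',w)$ whose cost is at most its level. This gives the first claim. By Lemma 3c), a tail of $\bar x$ is $(\lambda,L)$-safe. This gives the second claim, and (21) gives the third. ∎

**Corollary 1:** Under Assumptions 1–4, a causal controller with a uniform margin exists if and only if $\Lambda(x_0)<1$. In that case $\Lambda(x_0)$ is the infimum of the achievable levels, and for each $d$ and $y_d$ the following are equivalent.

a) Some causal controller with a uniform margin gives, under $d$, a bounded input and $y-y_d\to0$.

b) $E_{\lambda,L}(d,y_d)=0$ for some $\lambda<1$ and $L>0$.

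c) The controller of Theorem 1 gives $y-y_d\to0$ for suitable $\lambda,\bar\lambda,L$.

If there is a motion $x^*$ under $d$ with $x_1^*=y_d$ and Lipschitz $x_n^*$, these are also equivalent to

$$
\limsup_{t\to\infty}\max\{J(t,x^*(t)),\ W(t,x^{*\prime}(t),d(t))\}<1.\tag{22}
$$

**Proof.** The first two claims follow from Theorems 1ii) and 2.

In a), the state and input are bounded, so $\dot x_n$ is bounded and Theorem 2 gives b). Since $E_{\lambda,L}$ is nonincreasing in $\lambda$, we may take $\lambda\ge\Lambda(x_0)$ in b), and (21) gives c). Theorem 1 shows that c) implies a).

Condition (22) implies b), because a tail of $x^*$ is then $(\lambda,L)$-safe for suitable $\lambda<1$ and $L$. Conversely, under a) the function $x_1-x_1^*$ tends to zero and has a bounded $n$th derivative. The Landau–Kolmogorov inequality gives $x-x^*\to0$. Then (22) follows from Lemma 3b), c). ∎

*Remark 2:* The comparison has a price. Our level is $\bar\lambda$ rather than $\lambda$, and our $|\dot x_n|$ may exceed $L$. No prescribed input limit is enforced. When $\Lambda(x_0)=1$, we do not decide whether the strict constraints can hold without a uniform margin.

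*Remark 3:* Although $u$ is bounded, the gain $1/\mu$ grows during asymptotic tracking, as in [5], [6]. It can be capped by replacing $-\sigma\mu$ in (15) with $-\sigma(\mu-\mu_0)$, where $0<\mu_0<1$. Then $\mu\ge\mu_0$, and the third term in Step 2 is multiplied by $1-\mu_0/\mu\in[0,1]$. Parts i) and ii) are unchanged, and (21) acquires an additive term $C\mu_0$.

## VI. Explicit Results and Discussion

In general, finding $W$ means solving a differential game, and we make no claim about its computational cost. Two cases can be treated by hand.

**Proposition 1:** Let Assumptions 2 and 4 hold with $c=0$.

a) If $n=2$ and $d_0=\infty$, then

$$
W(t,\xi)=\max\left\{\sup_{s\ge t}\frac{|\xi|+\delta_1(s-t)}{\Psi_1(s)+\int_t^s\Psi_2},\ \ \sup_{t\le\tau\le s}\frac{\delta_1(s-\tau)}{\Psi_1(s)+\int_\tau^s\Psi_2}\right\}.\tag{23}
$$

b) Let the $\Psi_i$ be constant, with $n$ and $d_0$ arbitrary. Put

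$$
\check\Psi_{j+1}=\min_{i\le j<l}\Psi_i^{\frac{l-j-1}{l-i}}\,\Psi_l^{\frac{j+1-i}{l-i}},\qquad R=\max_{j<n}\frac{\delta_j}{\check\Psi_{j+1}} .
$$

Then $\Lambda(x_0)\ge R/2$ for every $x_0$, and $\Lambda(0)\le(n-1)C_nR$, with $C_n$ as in Lemma 2.

**Proof a).** Let $\ell$ be the right side of (23). Against a strategy of cost $a$, use $d_1=0$ until time $\tau\ge t$. Afterwards use $d_1=\pm\delta_1$, with the sign of $x_1(\tau)$. This gives

$$
|x_1(\tau)|+\delta_1(s-\tau)-a\int_\tau^s\Psi_2\le a\Psi_1(s)\qquad(s\ge\tau),
$$

so $a\ge\ell$. Conversely, put

$$
\psi(\tau)=\inf_{s\ge\tau}\Big\{\ell\Psi_1(s)+\int_\tau^s(\ell\Psi_2-\delta_1)\Big\}.
$$

Then $0\le\psi\le\ell\Psi_1$ and $\psi(t)\ge|\xi|$, and $\psi(\tau)+\int_t^\tau(\ell\Psi_2-\delta_1)$ is nondecreasing. For $\varepsilon>0$, use $x_2=-\ell\Psi_2\operatorname{sat}(x_1/\varepsilon)$. The difference $|x_1|-\psi$ is nonincreasing on every interval where $|x_1|\ge\varepsilon$. Hence $|x_1|\le\psi+\varepsilon$, and the cost is at most $\ell+\varepsilon/\inf\Psi_1$. Let $\varepsilon\downarrow0$.

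**Proof b).** Let $a>\Lambda(x_0)$. Let $w$ have $j$th entry $\delta_j$ and all other entries zero. Take the responses of strategies of cost at most $a$ to the constant disturbances $\pm w$. Half their difference is a motion $\xi$ under $w$ with $\xi'(0)=0$ and $|\xi_i|\le a\Psi_i$ a.e.

For $i\le j<l$, put $P=j+1-i$ and $Q=l-i$, so $P\le Q$. Repeated integration gives

$$
\delta_j\,\frac{t^P}{P!}\le a\Big(\Psi_i+\Psi_l\frac{t^Q}{Q!}\Big).
$$

Choose $t^Q=Q!\,\Psi_i/\Psi_l$ and use $P!\le(Q!)^{P/Q}$. This yields $\delta_j\le2a\Psi_i^{1-P/Q}\Psi_l^{P/Q}$, so $R\le2a$.

For the upper bound, note that $\log\check\Psi_{j+1}$ is the value at $j+1$ of the greatest convex minorant of $i\mapsto\log\Psi_i$. A supporting line there gives $\omega_j>0$ with $\check\Psi_{j+1}\omega_j^{i-j-1}\le\Psi_i$ for all $i$. Apply Lemma 2 with $\omega_j$ to the $j$th disturbance alone, and add the resulting motions over $j$. This is a strategy with $|x_i|\le(n-1)C_nR\,\Psi_i$. ∎

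*Example:* The simulation study of [1] uses

$$
\dot x_1=x_2+0.2\cos\pi t,\qquad\dot x_2=-5x_1^3-2x_2+u+0.2\sin\pi t,
$$

with $x_0=0$, $y_d=\sin t$, $\Psi_1=e^{-0.7t}+1.1$ and $\Psi_2=e^{-0.6t}+\Psi_\infty$, where $\Psi_\infty=1.1$. We let $\Psi_\infty>0.2$ vary and take $\delta_1=0.2$, $d_0=\infty$. Formula (23) gives

$$
\Lambda(0)=\frac{0.2}{\Psi_\infty}<1,\qquad W(t,\sin t)\le\max\Big\{\frac1{1.1},\frac{0.2}{\Psi_\infty}\Big\}<1 .
$$

Exact tracking requires $x_2^*=\cos t-0.2\cos\pi t$. Since $\pi$ is irrational, there are times $t_j\to\infty$ with $(t_j,\pi t_j)\to(0,\pi)$ modulo $2\pi$. Thus $\limsup|x_2^*|=1.2$. By (22), asymptotic tracking with a uniform margin and bounded input is possible exactly when $\Psi_\infty>1.2$. In that case Theorem 1, with $L=2$ and $\lambda$ close to one, gives exponential tracking.

For the value $\Psi_\infty=1.1$ used in [1], put $\tilde y=y-y_d$, so that $\dot{\tilde y}=x_2-x_2^*$. Every trajectory with $|x_2|<\Psi_2$ satisfies

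$$
\liminf_{j\to\infty}\big[\tilde y(t_j-\tfrac14)-\tilde y(t_j+\tfrac14)\big]\ge\int_{-1/4}^{1/4}(\cos s+0.2\cos\pi s-1.1)\,ds>0.034 .
$$

Hence $\limsup|y-y_d|>0.017$ for every input that respects the constraints. The arbitrarily small error claimed in [1] is therefore unattainable in that example, and a compatibility condition on the reference cannot be omitted.

## VII. Conclusion

For the system (1) under Assumptions 1–4, the constraints can be enforced with a uniform margin exactly when $\Lambda(x_0)<1$. A controller that does not know the nonlinearity or the control direction comes arbitrarily close to the best margin. It also matches, up to a constant factor, the steady-state error of every causal controller with the prescribed margin and rate bound. Input limits, unknown coefficients in the first $n-1$ equations, and efficient computation of the safe sets are not treated here.
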